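# A Coupling Proof of the Error Bounds for the Statistical Finite Element Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element method (StatFEM) conditions the finite element solution of a randomly forced PDE on sensor data. Papandreou, Cockayne, Girolami and Duncan gave $\mathcal O(h^2)$ Wasserstein-2 bounds for its prior and for linear functionals of its posterior. We give a short proof of both bounds from a single identity between coupled posterior samples. The proof controls the full posterior, which their paper left open. We also determine the observation maps for which the rate $h^2$ is valid. They include all those covered by the original argument. Point sensors in two dimensions can violate the rate, even for the Poisson equation on a square.

## 1 Introduction

Most partial differential equations (PDEs) that arise in engineering have to be solved numerically, and the finite element method (FEM) is the usual choice. Its error is well understood. For a regular elliptic problem, piecewise linear elements of width $h$ are accurate to order $h^2$ in $L^2$.

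The equation itself is seldom exact. StatFEM [5] accounts for this by making the forcing a Gaussian process, taking the law of the finite element solution as a prior, and updating this prior with measurements. One then needs to know how much of the accuracy of FEM survives the update.

Papandreou et al. [1] answered this question with two bounds of order $h^2$, one for the prior [1, Theorem 3] and one for linear functionals of the posterior [1, Theorem 4]. The second is proved by several pages of perturbation estimates for the posterior mean and covariance. This paper replaces them with a few lines about random variables.

### 1.1 Related Work

Our coupling is built from Matheron's rule, which turns a sample of a Gaussian prior into a sample of the posterior; see [15] for its history. The closest earlier argument is that of Wilson et al. [14], who use the rule to bound a posterior Wasserstein error by a prior one. They approximate the prior sample but compute the gain, which is the operator multiplying the data, from the exact kernel. In StatFEM the gain is approximated too, and this is the source of the difficulty.

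Perturbations of the gain have been studied in filtering. Kwiatkowski and Mandel [10, Section 4] show that the gain, posterior mean and posterior covariance are locally Lipschitz in the prior moments. Like [1], they perturb a matrix inverse and then treat each formula in turn, in operator norm. Coupling two Kalman updates through common noise is also a standard device in that field [7, 11]. The step we add is to read the error in the gain off the coupling itself, using the orthogonality of a regression residual to the data.

For general priors, Sprungk [13] studies stability in the Wasserstein-1 distance, among others. For StatFEM, Karvonen et al. [8] bound the error of the posterior mean, assuming a maximum-norm rate for FEM. Our two-dimensional counterexample adapts a mesh construction of Andreev [2], as described by Kopteva [9].

### 1.2 Contributions

- We give a short, self-contained proof of the two error bounds of [1]. It yields the same rate for the full posterior, as asked in [1, Remark 3].
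- We show that the condition under which we obtain the rate $h^2$ is necessary for the posterior theorem of [1] to hold.
- We show by counterexample that two hypotheses of [1], on the sensors and on the conductivity, are insufficient if read at their weakest.

### 1.3 Structure of the Paper

Section 2 sets up the model and Section 3 states the error bounds. Section 4 treats examples and Section 5 concludes. Proofs are in the supplementary material. Section S1 contains the whole proof of the error bounds, and Section S2 concerns only their scope.

### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$. The symbol $\|\cdot\|$ also denotes Euclidean and operator norms, and $\|\cdot\|_\infty$ is the supremum norm. Adjoints are marked by $\dagger$. The constants $C,c>0$ do not depend on $h$.

### 1.5 Relevant Probability-Theoretic Concepts

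For a random element $X$ of $L^2(D)$ or $\mathbb R^s$, put $\|X\|_\Omega=(\mathbb E\|X\|^2)^{1/2}$. The Wasserstein-2 distance is

$$W(\mu,\nu)=\inf\{\|X-X'\|_\Omega : X\sim\mu,\ X'\sim\nu\}.$$

Applying a bounded linear functional $\ell$ to a coupling shows that

$$W(\ell_\#\mu,\ell_\#\nu)\le\|\ell\|\,W(\mu,\nu).\tag{1}$$

For a random vector $Y$ in $\mathbb R^s$, let $\operatorname{Cov}(X,Y)$ be the linear map $z\mapsto\mathbb E[X\,(Y-\mathbb EY)^Tz]$ on $\mathbb R^s$, and let $\operatorname{Cov}(Y)=\operatorname{Cov}(Y,Y)$. The covariance is bilinear and vanishes if either argument is constant. By the Cauchy–Schwarz inequality,

$$\|\operatorname{Cov}(X,Y)\|\le\|X\|_\Omega\,\|Y\|_\Omega.\tag{2}$$

If $X$ and $Y$ are jointly Gaussian and $\operatorname{Cov}(X,Y)=0$, then they are independent.

## 2 The Statistical Finite Element Method

### 2.1 The Finite Element Method

We consider the problem

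$$-\nabla\cdot(\kappa\nabla u)=g\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,$$

with bilinear form $a(u,w)=\int_D\kappa\nabla u\cdot\nabla w$. For $g\in L^2(D)$, the weak solution $T_\star g\in H_0^1(D)$ satisfies $a(T_\star g,w)=\langle g,w\rangle$ for all $w\in H_0^1(D)$. The finite element solution $T_hg$ is defined in the same way, with $H_0^1(D)$ replaced by its subspace of continuous piecewise linear functions on a mesh of width $h$.

**Assumption 1** (domain regularity). $D\subset\mathbb R^d$ is a bounded interval or a convex polygon. ♦

**Assumption 2** (parameter regularity). The conductivity $\kappa$ is continuous and positive on $\overline D$, and $\|T_\star g\|_{H^2}\le C\|g\|$ for all $g\in L^2(D)$. ♦

**Assumption 3** (mesh regularity). The meshes form a sequence with $h\to0$, and the angles of their triangles are bounded away from zero. ♦

*Remark 1.* The $H^2$ estimate is also the basis of [1], where it is quoted as a consequence of the other assumptions. It holds for Lipschitz $\kappa$ [6, Theorem 3.2.1.2]. We list it explicitly because both error bounds can fail when $\kappa$ is merely continuous (Section 4.3). ♦

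We need one classical fact about FEM, the Aubin–Nitsche estimate.

**Proposition 1.** *Under Assumptions 1–3, $\|(T_\star-T_h)g\|\le Ch^2\|g\|$ for all $g\in L^2(D)$.* ♦

### 2.2 The StatFEM Prior

A *forcing* is a Gaussian process $f\sim\mathcal{GP}(\bar f,k_f)$ with $\bar f\in C(D)$ and with realisations in $L^2(D)$. Its covariance operator $K$ is trace class, so $\|f\|_\Omega^2=\|\bar f\|^2+\operatorname{tr}K<\infty$. For $i\in\{\star,h\}$ put

$$u_i=T_if,\qquad m_i=\mathbb Eu_i,\qquad e=u_\star-u_h.$$

The true prior $\nu_\star$ and the StatFEM prior $\nu_h$ are the laws of $u_\star$ and $u_h$ on $L^2(D)$.

### 2.3 Posterior Updates

**Assumption 4** (observations). The map $S:C(\overline D)\to\mathbb R^s$ is linear and bounded for the supremum norm. ♦

Fix $\epsilon>0$ and data $\mathbf v\in\mathbb R^s$. The two posteriors are

$$\tilde\nu_i(du)\propto\exp\!\Big(-\frac{\|\mathbf v-Su\|^2}{2\epsilon^2}\Big)\,\nu_i(du),\qquad i\in\{\star,h\}.$$

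*Remark 2.* In [1] the map $S$ is assumed bounded on the continuous functions, with no norm named. The proof there uses $\|Sw\|\le C\|w\|$, with the $L^2$ norm on the right; see [1, (S32) and (S35)]. We call such maps *$L^2$-bounded*. Assumption 4 admits all of them, and it admits point evaluations as well. ♦

Let $\xi\sim\mathcal N(0,\epsilon^2I)$ be independent of $f$. Define the simulated data, its covariance and the gain by

$$y_i=Su_i+\xi,\qquad B_i=\operatorname{Cov}(y_i)\succeq\epsilon^2I,\qquad J_i=\operatorname{Cov}(u_i,y_i)B_i^{-1}.$$

The same $f$ and $\xi$ are used for both values of $i$.

**Proposition 2** (Matheron's rule). *The random function*

$$\tilde u_i=u_i+J_i(\mathbf v-y_i)\tag{3}$$

*satisfies $\operatorname{Cov}(\tilde u_i,y_i)=0$ and has law $\tilde\nu_i$.* ♦

## 3 Discretisation Error Analysis

The posterior theorem of [1] asserts that

$$W(\ell_\#\tilde\nu_\star,\ell_\#\tilde\nu_h)=\mathcal O(h^2)\quad\text{for every }\mathbf v\in\mathbb R^s\text{ and every bounded linear }\ell:L^2(D)\to\mathbb R.\tag{P}$$

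We obtain it by using $(u_\star,u_h)$ as a coupling of the priors and $(\tilde u_\star,\tilde u_h)$ as a coupling of the posteriors. The mesh then enters only through $\|e\|_\Omega$ and the error at the sensors,

$$\delta_h=\|Se\|_\Omega.$$

**Theorem 1** (Prior Error Analysis). *Under Assumptions 1–3 there is a constant $\gamma$, independent of $h$, with*

$$W(\nu_\star,\nu_h)\le\|e\|_\Omega\le\gamma h^2.$$

♦

**Theorem 2** (Posterior Error Analysis). *Under Assumptions 1–4 there is a constant $C$, independent of $h$, such that*

$$W(\tilde\nu_\star,\tilde\nu_h)\le C(h^2+\delta_h)\qquad\text{whenever }\delta_h\le1.\tag{4}$$

*If $S$ is $L^2$-bounded, or more generally if $\delta_h=\mathcal O(h^2)$, then there is a constant $\gamma'$ such that, for all small $h$ and all bounded linear $\ell:L^2(D)\to\mathbb R$,*

$$W(\tilde\nu_\star,\tilde\nu_h)\le\gamma'h^2,\qquad W(\ell_\#\tilde\nu_\star,\ell_\#\tilde\nu_h)\le\gamma'\|\ell\|\,h^2.\tag{5}$$

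♦

*Remark 3.* The proof does not compute a posterior covariance, perturb an inverse or take an operator square root. It also makes no use of the formula for the distance between Gaussians. The map $S$ need not have full range, and the posterior variance of $\ell$ may vanish. ♦

For sensors that are not $L^2$-bounded, the condition on $\delta_h$ cannot be avoided.

**Proposition 3.** *Let Assumptions 1–4 hold, and suppose that $ST_\star$ maps onto $\mathbb R^s$.*

*(a) If (P) holds for a forcing with $K$ injective, then $S(m_\star-m_h)=\mathcal O(h^2)$.*

*(b) If (P) holds for every forcing, then $\delta_h=\mathcal O(h^2)$ for every forcing.* ♦

The surjectivity of $ST_\star$ is the full-range condition of [1], imposed on solutions of the PDE. It says that no sensor is redundant. Thus Theorem 2 proves [1, Theorem 4] for every such $S$ for which that statement is true.

## 4 Examples

The experiments in [1] use point sensors, with

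$$\kappa=1,\qquad \bar f=1,\qquad k_f(x,x')=\sigma_f^2\exp\big(-\|x-x'\|^2/2l_f^2\big).\tag{6}$$

This kernel has a positive Fourier transform, so $K$ is injective. It is also smooth, so $\mathbb E\|f\|_{H^3}^2<\infty$, and Sobolev embedding gives $\mathbb E\|f\|^2_{C^1(\overline D)}<\infty$.

### 4.1 One-dimensional Problems

**Proposition 4.** *Let $d=1$, let $\kappa$ be positive and Lipschitz on $\overline D$, and let $\bar f$ and $k_f$ be bounded. Then $\delta_h=\mathcal O(h^2)$ for every $S$ satisfying Assumption 4. In particular, (5) holds for point sensors.* ♦

### 4.2 Two-dimensional Poisson Equation

**Proposition 5.** *Let $D=(0,1)^2$, with the data (6).*

*(a) For point sensors in $D$ and quasi-uniform meshes, $W(\tilde\nu_\star,\tilde\nu_h)=\mathcal O(h^2|\log h|)$.*

*(b) For a single sensor at the centre of $D$, there is a sequence of meshes, each made of congruent right isosceles triangles, along which (P) fails.* ♦

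So [1, Theorem 4] is false if $S$ is only required to be bounded in the supremum norm. In this example the loss is at most logarithmic, and would be hard to see in a fitted convergence rate.

### 4.3 A Rough Conductivity

**Proposition 6.** *Let $D=(0,1)$, $\kappa(x)=(1+x^{1/4})^{-1}$ and $\bar f=1$, with uniform meshes. Take $Sw=\ell w=\int_0^1w$ and $\mathbf v=Sm_\star$. Then $W(\nu_\star,\nu_h)$ and $W(\ell_\#\tilde\nu_\star,\ell_\#\tilde\nu_h)$ are both at least $ch^{3/2}$ for small $h$.* ♦

## 5 Conclusion

Driving the exact and discrete models with the same forcing and the same noise bounds the posterior error by two finite element errors, one in $L^2$ and one at the sensors. The argument uses nothing else about the discretisation. It therefore applies to any bounded linear solver for which these two errors can be estimated. It does use Gaussianity, so the random conductivities of [5] would need a different approach.

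# Supplementary Material

## S1 Proofs of the Error Bounds

Propositions 1 and 2 are classical. We include their usual proofs for completeness.

*Proof of Proposition 1.* Put $e_g=(T_\star-T_h)g$. This function is $a$-orthogonal to the finite element space, so $T_hg$ is the best approximation to $T_\star g$ in the energy norm. The nodal interpolant $I_h$ satisfies $\|\nabla(w-I_hw)\|\le Ch\|w\|_{H^2}$ [3, Section 4.4]. Together with Assumption 2, these facts give

$$a(e_g,e_g)\le Ch^2\|g\|^2,\qquad\langle e_g,q\rangle=a(e_g,T_\star q)=a(e_g,e_q)\tag{7}$$

for all $g,q\in L^2(D)$. By Cauchy–Schwarz, $\langle e_g,q\rangle\le Ch^2\|g\|\|q\|$. Now take $q=e_g$. ∎

*Proof of Proposition 2.* By the definition of $J_i$,

$$\operatorname{Cov}(\tilde u_i,y_i)=\operatorname{Cov}(u_i,y_i)-J_iB_i=0.$$

The pair $(\tilde u_i,y_i)$ is a continuous affine image of $(f,\xi)$, so it is Gaussian. Hence $u_i-J_iy_i$ is independent of $y_i$, and the law of $\tilde u_i=(u_i-J_iy_i)+J_i\mathbf v$ is a version of the conditional law of $u_i$ given $y_i=\mathbf v$. By Bayes' rule, $\tilde\nu_i$ is another version. Both are weakly continuous in $\mathbf v$ by dominated convergence, and $y_i$ has a positive density, so they agree for every $\mathbf v$. ∎

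*Proof of Theorem 1.* The pair $(u_\star,u_h)$ couples the priors, and $\|e\|_\Omega\le Ch^2\|f\|_\Omega$ by Proposition 1. ∎

*Proof of Theorem 2.* Put $r=e-J_\star Se$. Since $y_\star-y_h=Se$, subtracting the two cases of (3) gives

$$\tilde u_\star-\tilde u_h=r+(J_\star-J_h)(\mathbf v-y_h).\tag{8}$$

Take the covariance of both sides with $y_h=y_\star-Se$. Because $\operatorname{Cov}(\tilde u_i,y_i)=0$ for both $i$, the left side gives $-\operatorname{Cov}(\tilde u_\star,Se)$. Therefore

$$(J_\star-J_h)B_h=\operatorname{Cov}(r,y_h)+\operatorname{Cov}(\tilde u_\star,Se).$$

If $\delta_h\le1$, then $\|\mathbf v-y_h\|_\Omega\le R:=\|\mathbf v-y_\star\|_\Omega+1$. So (2) and $B_h\succeq\epsilon^2I$ yield

$$\|J_\star-J_h\|\le\epsilon^{-2}\big(R\,\|r\|_\Omega+\|\tilde u_\star\|_\Omega\,\delta_h\big).$$

Inserting this in (8), we find

$$W(\tilde\nu_\star,\tilde\nu_h)\le\|\tilde u_\star-\tilde u_h\|_\Omega\le\Big(1+\frac{R^2}{\epsilon^2}\Big)\|r\|_\Omega+\frac{R\,\|\tilde u_\star\|_\Omega}{\epsilon^2}\,\delta_h.$$

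Here $\|r\|_\Omega\le\gamma h^2+\|J_\star\|\delta_h$, and $R$, $J_\star$ and $\tilde u_\star$ do not involve the mesh. This proves (4).

If $S$ is $L^2$-bounded, then $\delta_h\le C\|e\|_\Omega=\mathcal O(h^2)$. Whenever $\delta_h=\mathcal O(h^2)$, the bounds (5) follow from (4) and (1). ∎

## S2 Proofs of the Converse and the Examples

*Proof of Proposition 3.* Write $\approx$ for equality up to $\mathcal O(h^2)$. The means of two laws on $\mathbb R$ differ by at most their Wasserstein distance, and so do their standard deviations. Let $\Lambda:L^2(D)\to\mathbb R^s$ be bounded and linear. By polarisation, (P) gives

$$\mathbb E\Lambda\tilde u_h\approx\mathbb E\Lambda\tilde u_\star,\qquad\operatorname{Cov}(\Lambda\tilde u_h)\approx\operatorname{Cov}(\Lambda\tilde u_\star).$$

Theorem 1 gives the same relations for $u_h$ and $u_\star$.

(a) The mean $\mathbb E\tilde u_i=m_i+J_i(\mathbf v-Sm_i)$ is affine in $\mathbf v$ with linear part $J_i$. Varying $\mathbf v$ shows that $\ell J_h\approx\ell J_\star$ for every $\ell$.

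The map $J_\star=T_\star K(ST_\star)^\dagger B_\star^{-1}$ is a composition of injective maps. We may therefore choose $\Lambda$ with $\Lambda J_\star=I$, and then $\Lambda J_h\approx I$. Comparing the posterior means at $\mathbf v=Sm_\star$ gives

$$\Lambda J_h\,S(m_\star-m_h)\approx\Lambda(m_\star-m_h)\approx0,$$

which proves (a).

(b) Take any forcing with $K$ injective, and $\Lambda$ as in (a). The two terms in $u_i=\tilde u_i+J_i(y_i-\mathbf v)$ are independent, so

$$\operatorname{Cov}(\Lambda u_i)=\operatorname{Cov}(\Lambda\tilde u_i)+(\Lambda J_i)B_i(\Lambda J_i)^T.$$

It follows that $B_h\approx B_\star$. Hence, for every $\ell$,

$$\operatorname{Cov}(\ell u_h,Su_h)=\ell J_hB_h\approx\ell J_\star B_\star=\operatorname{Cov}(\ell u_\star,Su_\star).$$

Let $g\in L^2(D)$ be nonzero and let $\zeta$ be an independent standard normal variable. The forcing $f+\zeta g$ also has an injective covariance operator. Subtracting the last relation for $f$ from that for $f+\zeta g$ gives

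$$(\ell T_hg)\,ST_hg\approx(\ell T_\star g)\,ST_\star g.$$

Choose $\ell$ with $\ell T_\star g=1$. Then $\ell T_hg\approx1$ by Proposition 1, so $ST_hg\approx ST_\star g$. As $g$ was arbitrary, the uniform boundedness principle gives $\|S(T_\star-T_h)\|\le Ch^2$ as an operator on $L^2(D)$. Thus $\delta_h\le Ch^2\|f\|_\Omega$ for every forcing. ∎

*Proof of Proposition 4.* We first prove the classical bound

$$\|e_g\|_\infty\le Ch^2\|g\|_\infty.\tag{9}$$

Let $x$ be an interior node. Define $G\in H_0^1(D)$ by $\kappa G'=\theta$ to the left of $x$ and $\kappa G'=\theta-1$ to the right, where $\theta\in(0,1)$ is chosen so that $\int_DG'=0$. Then $a(w,G)=w(x)$ for all $w\in H_0^1(D)$. On each element, $|G''|$ is at most the Lipschitz constant of $1/\kappa$. By Galerkin orthogonality and (7),

$$|e_g(x)|=|a(e_g,G-I_hG)|\le Ch^2\|g\|,$$

uniformly in $x$. Hence $\|I_he_g\|_\infty\le Ch^2\|g\|$.

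Next, $u=T_\star g$ satisfies $u''=-(g+\kappa'u')/\kappa$ and $\|u'\|_\infty\le C\|u\|_{H^2}$. Thus $\|u''\|_\infty\le C\|g\|_\infty$, and $\|u-I_hu\|_\infty\le Ch^2\|g\|_\infty$. Since $e_g=(u-I_hu)+I_he_g$, we obtain (9).

Each component of $g\mapsto Se_g$ is bounded on $L^2(D)$, so it equals $\langle g,\psi\rangle$ for some $\psi\in L^2(D)$. Taking $g=\operatorname{sign}\psi$ in (9) gives $\|\psi\|_{L^1}\le Ch^2$. Therefore

$$\mathbb E\langle f,\psi\rangle^2\le\big(\|\bar f\|_\infty^2+\|k_f\|_\infty\big)\|\psi\|_{L^1}^2\le Ch^4.$$

Summing over the $s$ components gives $\delta_h^2\le Ch^4$. ∎

*Proof of Proposition 5.* (a) Let $x$ be a sensor, and let $U$ be a disc centred at $x$ with $\overline U\subset D$. For quasi-uniform meshes and small $h$, the interior estimate of Schatz and Wahlbin [12] gives

$$|e(x)|\le C\big(h^2|\log h|\,\|u_\star\|_{C^2(\overline U)}+\|e\|\big).$$

The interior Schauder estimate [4, Chapter 4] gives

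$$\|u_\star\|_{C^2(\overline U)}\le C\big(\|u_\star\|_\infty+\|f\|_{C^1(\overline D)}\big)\le C\|f\|_{C^1(\overline D)}.$$

Taking mean squares shows that $\delta_h=\mathcal O(h^2|\log h|)$, and (4) applies.

(b) Following [2, 9], we use a mesh with one exceptional vertex. Divide $D$ into squares of side $t=1/(2n)$, so that the centre $o$ is a node, and triangulate in two ways.

- In the first mesh, all squares are cut along parallel diagonals.
- In the second, the squares in each quadrant of $D$ are cut parallel to the diagonal of $D$ that crosses that quadrant.

Both meshes have $h=\sqrt2\,t$. Every interior node belongs to six triangles, except that $o$ belongs to eight in the second mesh.

Whichever way a square is cut, the Dirichlet energy of a piecewise linear function on it is half the sum of the squared differences along its four sides. The two meshes therefore have the same stiffness matrix $A$, given by

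$$w^TAw=\sum_{\text{grid edges }pq}(w_p-w_q)^2,$$

where $w$ vanishes at boundary nodes. For $\bar f=1$, each triangle contributes $t^2/6$ to the load at each of its vertices. The two load vectors thus differ only at $o$, by $t^2/3$. So the two values of $m_h(o)$ differ by $\frac{t^2}{3}(A^{-1})_{oo}$.

To bound this from below, let $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. Set $w_p=H_n-H_k$ on the ring of nodes at $\ell^\infty$-distance $kt$ from $o$. There are $4(2k-1)$ grid edges between rings $k-1$ and $k$, so

$$w^TAw=\sum_{k=1}^n\frac{4(2k-1)}{k^2}\le8H_n.$$

By Cauchy–Schwarz, $(A^{-1})_{oo}\ge w_o^2/(w^TAw)\ge H_n/8$. For each $n$, at least one of the two meshes therefore satisfies

$$|m_\star(o)-m_h(o)|\ge\frac{t^2H_n}{48}\ge\frac{h^2\log n}{96}.$$

Along these meshes $S(m_\star-m_h)$ is not $\mathcal O(h^2)$. Since $K$ is injective and $ST_\star\ne0$, Proposition 3(a) shows that (P) fails. ∎

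*Proof of Proposition 6.* Integrating the equation gives $m_\star'(x)=(b-x)(1+x^{1/4})$, where $b\in(0,1)$ because $\int_0^1m_\star'=0$. On the first element $(0,h)$ we have $m_\star'=b+bx^{1/4}+\mathcal O(h)$, while $m_h'$ is constant. By scaling, the distance in $L^2(0,h)$ from $x^{1/4}$ to the constants is $ch^{3/4}$. The identity in (7) needs no regularity, and with $g=q=1$ it gives

$$\ell(m_\star-m_h)=a(m_\star-m_h,m_\star-m_h)\ge\frac12\int_0^h(m_\star'-m_h')^2\ge ch^{3/2}$$

for small $h$. Since $\|\ell\|=1$, this is a lower bound for $W(\nu_\star,\nu_h)$.

Proposition 2 still applies, as $S$ is $L^2$-bounded. For $S=\ell$ and $\mathbf v=Sm_\star$ it gives

$$\mathbb E\,\ell\tilde u_\star-\mathbb E\,\ell\tilde u_h=(1-\ell J_h)\,\ell(m_\star-m_h)=\frac{\epsilon^2}{B_h}\,\ell(m_\star-m_h).$$

By coercivity the operators $T_h$ are uniformly bounded on $L^2(D)$, so the numbers $B_h$ are bounded. The posterior means of $\ell$ therefore differ by at least $ch^{3/2}$, and this bounds $W(\ell_\#\tilde\nu_\star,\ell_\#\tilde\nu_h)$ from below. ∎
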